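# ON THE LENGTH OF CONFIDENCE INTERVALS AT EACH DENSITY IN A SMOOTHNESS CLASS

Claude

*Autonomous unpublished manuscript*

A confidence interval is constructed for the value at a point of a density with bounded $k$th derivative. It has a prescribed coverage probability over the whole class for every sample size. For $k\ge2$ its expected length is within a constant factor of the smallest possible, simultaneously at all densities whose value at the point exceeds a fixed positive number. The lower bound of Low (1997) is thereby replaced by a two-sided bound, which remains of the right order on the boundary of the class. In the white noise model the same conclusion holds for arbitrary pointwise restrictions on a derivative of any order.

**1. Introduction.** Suppose that $X_1,\dots,X_n$ are independent with density $f$ in

$$\mathscr F(a,k,M)=\Big\{f:\ f\ge0,\ \int f=1,\ f(0)\le a,\ \|f^{(k)}\|_\infty\le M\Big\}.\tag{1}$$

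Here and below a function is said to have a $k$th derivative if its derivative of order $k-1$ is absolutely continuous. Call an interval $C_n$ *honest* if it covers $f(0)$ with probability at least $1-\alpha$ throughout the parameter space, and let $\mu$ be Lebesgue measure.

The length of honest intervals has been studied from two points of view. The first is minimax, and leads to the fixed-length intervals of Donoho (1994), whose length is of order $n^{-k/(2k+1)}$. The second asks how short an honest interval can be at a given $f$. Low (1997, Theorem 2) showed that, for large $n$ and $f(0)>\varepsilon$,

$$E_f\mu(C_n)\ge c\,f(0)^{k/(2k+1)}\big(M-\|f^{(k)}\|_\infty\big)^{1/(2k+1)}n^{-k/(2k+1)}.\tag{2}$$

This bound vanishes as soon as $|f^{(k)}|$ reaches $M$ anywhere on the line. It therefore does not determine the best length at each $f$. Nor does it say whether one interval can have that length at all $f$ at once.

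Later work has mainly concerned Gaussian models. Cai and Low (2004) treated the maximum expected length over each of a collection of subclasses. Armstrong and Kolesár (2018) found the exact minimum expected length at a single function, using a confidence set which depends on that function. The closest result to ours is due to Cai, Low and Xia (2013). For monotone and for convex regression functions they constructed one interval which is within a constant factor of optimal at every function. Their construction selects from a fixed sequence of estimators whose biases have known signs. Under a two-sided bound on $f^{(k)}$, however, the shape of a good kernel depends on where $f^{(k)}$ is near $M$ and where it is near $-M$, and this pattern is unknown.

We shall show that optimality at every function is nevertheless possible. Let $H^2(f,g)=\int(\sqrt f-\sqrt g)^2$ and, for a parameter space $\mathscr F$, put

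$$\omega_n(f)=\sup\{|g(0)-f(0)|:\ g\in\mathscr F,\ H(f,g)\le n^{-1/2}\}.\tag{3}$$

For the class (1) with $k\ge2$ we construct an honest interval $\hat C_n$ such that

$$E_f\mu(\hat C_n)\asymp\omega_n(f)\asymp\inf_{C_n\text{ honest}}E_f\mu(C_n),\tag{4}$$

uniformly over $n\ge1$ and all $f$ with $f(0)>\varepsilon$. No logarithmic factor is lost. We also show that the global quantity $M-\|f^{(k)}\|_\infty$ in (2) can be replaced by a local median of $M-|f^{(k)}|$. Every power of $n$ between $n^{-k/(2k+1)}$ and $n^{-1/2}$ occurs in (4). In the white noise model we prove (4) for every class $\{A(x)\le f^{(k)}(x)\le B(x)\}$, $k\ge1$, with constants depending only on $k$ and $\alpha$. Monotonicity and convexity are the cases $A=0$, $B=\infty$ and $k=1,2$.

The lower bound in (4) is routine and is given in Section 2. The main tool for the upper bound is a deterministic inequality, proved in Section 3. The interval is constructed in a general setting in Section 4, and Section 5 treats density estimation. The letters $c$ and $C$ denote positive constants depending only on $k$, which may change from line to line. Dependence on a further parameter is shown by a subscript.

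**2. Lower bounds.** Along with density estimation we consider the white noise model

$$dY(x)=f(x)\,dx+n^{-1/2}d\mathbb B(x),\qquad -1\le x\le1,\tag{5}$$

where $\mathbb B$ is Brownian motion. In this model $H(f,g)$ in (3) stands for $\|f-g\|_2$. The following lemma uses the argument of Low (1997, Theorem 1), which rests on the identity of Pratt (1961). The total variation distance is replaced by $H$, because the law of the data is not affine in $f$.

LEMMA 1. *In either model, if $\mathscr F$ is convex and $C_n$ is honest, then for all $f\in\mathscr F$,*

$$E_f\mu(C_n)\ge\tfrac13(1-\alpha)^3\omega_n(f).\tag{6}$$

PROOF. Let $g\in\mathscr F$ satisfy $H(f,g)\le n^{-1/2}$, and put $f_\lambda=f+\lambda(g-f)$. By convexity $H^2(f,f_\lambda)\le\lambda H^2(f,g)$ for $0\le\lambda\le1$. The probabilities of an event under $f$ and $f_\lambda$ differ by at most $n^{1/2}H(f,f_\lambda)\le\lambda^{1/2}$. Hence

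$$E_f\mu(C_n)=\int P_f(t\in C_n)\,dt\ge|g(0)-f(0)|\int_0^1(1-\alpha-\lambda^{1/2})_+\,d\lambda,$$

and the last integral equals $(1-\alpha)^3/3$. □

**3. An inequality for kernels.** Let $\mathscr P(h)$ be the set of functions $P$ which have a square integrable $k$th derivative on each of $[-h,0]$ and $[0,h]$ and satisfy

$$P^{(j)}(0+)=P^{(j)}(0-)\quad(j<k-1),\qquad P^{(k-1)}(0+)-P^{(k-1)}(0-)=(-1)^k.$$

Derivatives of $P$ are always taken separately on the two sides. Let $\mathscr P_0(h)$ consist of those $P$ with $P^{(j)}(\pm h)=0$ for $j<k$, extended by zero to the line. Both sets are convex. For $P\in\mathscr P_0(h)$, integration by parts gives

$$u(0)=\int Ku+\int Pu^{(k)},\qquad K=(-1)^{k+1}P^{(k)}.\tag{7}$$

Thus $P$ is the Peano kernel for the bias of the kernel estimator based on $K$. Every $K\in L_2[-h,h]$ with $\int Kp=p(0)$ for all polynomials $p$ of degree less than $k$ arises in this way.

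We measure the size of $u$ at scale $\ell$ by

$$W_\ell(u)=\ell^{-1/2}\sup_{J\subset[-\ell,\ell]}\Big|\int_Ju\Big|,\qquad W_0(u)=0,\tag{8}$$

where $J$ runs over intervals. A kernel may live on a much shorter scale on one side of the origin than on the other. To record the shorter scale, define

$$m_\ell(P)=\min_\pm\max_{0\le j<k}|P^{(j)}(0\pm)|\,\ell^{\,j-k+1/2},\qquad r_h(P)=\sup\{0<\ell\le h:\ m_\ell(P)\ge h^{-1/2}\},\tag{9}$$

with $\sup\emptyset=0$. Note that $m_\ell(P)$ is continuous in $\ell$ and that $\ell^{1/2}m_\ell(P)$ is nonincreasing.

The next result says that, however irregular $K$ may be, the term $\int Ku$ in (7) can be replaced by the values of (8) at just two scales.

PROPOSITION 1. *There is a constant $C_0\ge1$, depending only on $k$, with the following property. Let $P\in\mathscr P(h)$ and $\|P^{(k)}\|_2\le h^{-1/2}$. Put $r=r_h(P)$ and $r'=\min(h,C_0r)$. Then there is a $Q\in\mathscr P_0(h)$ such that*

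$$Q=\chi P\ \text{ with }\ 0\le\chi\le C,\qquad\|Q^{(k)}\|_2\le Ch^{-1/2},\qquad m_r(Q)\ge ch^{-1/2}\ \text{ if }r>0,\tag{10}$$

*and, for every $u$ with a $k$th derivative,*

$$u(0)+\tfrac12\int|Qu^{(k)}|\le2\int(Qu^{(k)})_++Ch^{-1/2}\big(W_h(u)+W_{r'}(u)\big).\tag{11}$$

On replacing $P(x)$ by $h^{1-k}P(hx)$ and $u(x)$ by $u(hx)$, we may assume for the rest of this section that $h=1$ and $\|P^{(k)}\|_2\le1$.

We want to bound $u$ in terms of $\int|Pu^{(k)}|$, and the difficulty is that $P$ may have zeros. For nonzero points $y_0<\dots<y_k$, put

$$\Gamma(y)=(y_k-y_0)\sum_{i=0}^k\frac{|P(y_i)|}{\prod_{l\ne i}|y_i-y_l|}.$$

We say that $\Gamma\ge\Gamma_0$ on an interval if this holds for all choices of the points in that interval.

LEMMA 2. (a) *Suppose that, for some $j<k$, $P^{(j)}$ has constant sign and modulus at least $\beta$ on an interval of length at most 1. Then $\Gamma\ge\beta/j!$ on that interval.*

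(b) *There is a $c_1\in(0,1)$, depending only on $k$, such that if $r>0$, then $\Gamma\ge(c_1r)^{1/2}$ on $[-c_1r,c_1r]$.*

PROOF. Write $d=y_k-y_0$. In (a), the divided difference of $P$ at $y_0,\dots,y_j$ is an average of $P^{(j)}/j!$, and its modulus is at most $d^{k-j-1}\Gamma(y)\le\Gamma(y)$.

For (b), put $\ell=c_1r$ and suppose that $\Gamma(y)<\ell^{1/2}$ for some points in $[-\ell,\ell]$. Let $p$ be the polynomial of degree at most $k$ interpolating $P$ at these points. By Lagrange's formula, on $I=[y_0,y_k]$,

$$|p^{(j)}|\le k!\,\Gamma(y)\,d^{k-1-j}\le C\ell^{k-j-1/2},\qquad j<k.\tag{12}$$

The function $G=P-p$ has $k+1$ zeros in $I$. We claim that on one side of the origin each of $G,\dots,G^{(k-1)}$ has a zero in $I$.

If $0\notin I$, this is Rolle's theorem, so let $0\in I$. A zero of $G^{(k-1)}$ on a given side forces $|P^{(k-1)}(0\pm)|\le C\ell^{1/2}<1/2$ on that side, by (12) and the Cauchy–Schwarz inequality, provided $c_1$ is small. Since the jump of $P^{(k-1)}$ has size 1, there is a side, say $[0,y_k]$, where $G^{(k-1)}$ has no zero. For $k=1$ this is impossible, because $G(y_1)=0$. For $k\ge2$ and $j\le k-2$, Rolle's theorem shows that $G^{(j)}$ has at least $k+1-j$ zeros in $I$ and at most $k-1-j$ in $[0,y_k]$. So it has two negative zeros. The case $j=k-2$ then yields a negative zero of $G^{(k-1)}$, which proves the claim.

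On the side given by the claim, each $P^{(j)}$ satisfies the bound in (12) at some point within $\ell$ of the origin. The integral of $|P^{(k)}|$ over that half of $[-\ell,\ell]$ is at most $\ell^{1/2}$. Successive integrations give $|P^{(j)}|\le C\ell^{k-j-1/2}$ on that half for all $j<k$. Hence $m_r(P)\le Cc_1^{1/2}$. For small $c_1$ this contradicts $m_r(P)\ge1$. □

The use of Helly's theorem in the next proof is a classical device in uniform approximation; see Rademacher and Schoenberg (1950).

LEMMA 3. *Let $I\subset[-1,1]$ and $\Gamma_0>0$. Suppose that either*

(i) *$I=[x-d,x+d]$ and $\Gamma\ge\Gamma_0$ on $I$, or*

(ii) *$I=[x,x+d]$ and $|P(y)|\ge\Gamma_0(y-x)^{k-1}$ on $I$.*

*Then there is a function $S$ supported in $I$, with $S(x+\cdot)\in\mathscr P_0(d)$, such that $|S|\le|P|/\Gamma_0$ a.e. and $|S^{(j)}|\le Cd^{k-1-j}$ for $j\le k+1$. Moreover,*

$$|u(x)|\le\Gamma_0^{-1}\int_I|Pu^{(k)}|+Cd^{-1}\sup_{J\subset I}\Big|\int_Ju\Big|.\tag{13}$$

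PROOF. Let $U(y)=(y-x)^{k-1}1\{y>x\}$ and $w=\min(|P|/\Gamma_0,(2d)^{k-1})$. We first find a polynomial $p$ of degree less than $k$ with $|U-p|\le w$ on $I\setminus\{0\}$. In case (ii) take $p=0$.

In case (i), the divided differences of $U$ of order $k-1$ lie in $[0,1]$. Hence its divided difference at $y_0,\dots,y_k$ has modulus at most $1/(y_k-y_0)$. On the other hand,

$$\sum_i\frac{w(y_i)}{\prod_{l\ne i}|y_i-y_l|}\ge\frac1{y_k-y_0}.$$

Indeed, one term suffices if some $w(y_i)=(2d)^{k-1}$, and otherwise this is the hypothesis. So the divided difference can be made zero by changing each $U(y_i)$ by at most $w(y_i)$. In other words, any $k+1$ of the closed convex sets $\{p:|U(y)-p(y)|\le w(y)\}$ intersect. These sets lie in a space of dimension $k$, and any $k$ of them have compact intersection. By Helly's theorem they all intersect, which gives $p$.

Since $|p|\le Cd^{k-1}$ on $I$, also $|p^{(j)}|\le Cd^{k-1-j}$ there. Fix a smooth $\zeta$ supported in $(-1,1)$, with $0\le\zeta\le1$ and $\zeta=1$ near 0. Then

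$$S(y)=\frac{(-1)^k}{(k-1)!}\,\zeta\Big(\frac{y-x}d\Big)\big(U(y)-p(y)\big)$$

has the stated properties. The function $S^{(k)}$ vanishes near $x$ and outside $I$, and has total variation at most $C/d$. Now (13) follows from (7), centered at $x$, and one more integration by parts. □

PROOF OF PROPOSITION 1. Fix a smooth $\kappa:[0,1]\to[0,1]$ which is positive on $[0,1)$, equal to 1 on $[0,1/2]$ and equal to $(1-t)^{k+1}$ near 1. Thus $\kappa(t)\asymp(1-t)^{k+1}$. Set $\kappa=0$ beyond 1. Given $\eta_-\ge0$ and $\eta_+>0$, let $\varphi(x)=\kappa(|x|/\eta_\pm)$ for $\pm x>0$, with $\varphi=0$ on the left if $\eta_-=0$.

We shall take $Q=\varphi P_*$ for a suitable $P_*\in\mathscr P(1)$. Put $V=\int|Qu^{(k)}|$ and

$$L=Q^{(k)}-\varphi P_*^{(k)}=\sum_{i=1}^k\binom ki\varphi^{(i)}P_*^{(k-i)}.$$

The function $L$ is absolutely continuous, and it vanishes near 0 and outside $(-\eta_-,\eta_+)$. By (7),

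$$u(0)+V\le2\int(Qu^{(k)})_++\|P_*^{(k)}\|_2\,\|\varphi u\|_2+\Big|\int Lu\Big|.\tag{14}$$

The lengths $\eta_\pm$ will be proportional to a small parameter $\eta$. We shall have $\|P_*^{(k)}\|_2\le C$, and shall show that

$$\|\varphi u\|_2+\Big|\int Lu\Big|\le C\eta^{1/2}V+C_\eta\big(W_1(u)+W_{r'}(u)\big).\tag{15}$$

For a sufficiently small $\eta$, depending only on $k$, the term in $V$ is then absorbed by the left side of (14), as in the proof of Caccioppoli's inequality. This gives (11).

*Case 1: $r\ge1/16$.* We first find $P_*=\chi P\in\mathscr P(1)$, with $0\le\chi\le C$, such that

- $\|P_*^{(k)}\|_2\le C$ and $|P_*^{(j)}|\le C$ for $j<k$;
- $m_r(P_*)\ge c$;
- the quantity $\Gamma$ formed from $P_*$ is at least $c$ on $[-c,c]$.

Let $N=\max_{j<k,\pm}|P^{(j)}(0\pm)|$. If $N\le8$, take $P_*=P$ and use Lemma 2(b).

If $N>8$, all derivatives of $P$ of order less than $k$ are bounded by $CN$. For an index $j$ attaining $N$, the function $P^{(j)}$ differs on $[-d,d]$ from the value attaining $N$ by at most $CNd+2$. So for a small constant $d$ it has constant sign and modulus at least $N/2$ there, and Lemma 2(a) gives $\Gamma\ge cN$ on $[-d,d]$. Lemma 3 with $x=0$ gives an $S$ with $|S|\le C_1|P|/N$ and $|S^{(i)}|\le C_1$ for $i\le k$, where $C_1$ depends only on $k$. Take

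$$P_*=\frac{S+\beta P}{1+\beta},\qquad\beta=\frac{2C_1+2}N.$$

Then $P_*=\chi P$ with $c/N\le\chi\le C/N$, and $|P_*^{(j)}(0\pm)|\ge1/(1+\beta)\ge c$. The three properties follow.

Now let $\eta_-=\eta_+=\eta$. Then (10) holds once $\eta$ is fixed. Also $\int|L'|\le C_\eta$, so $|\int Lu|\le C_\eta W_1(u)$. For $|x|<\eta$, apply Lemma 3(i) to $P_*$ with $d=(\eta-|x|)/2$; the proof of that lemma does not use the normalization of $\|P^{(k)}\|_2$. We have $\varphi\ge c\varphi(x)$ on $I$ and $\varphi(x)/d\le C/\eta$. Hence

$$\varphi(x)|u(x)|\le CV+C\eta^{-1}W_1(u).$$

Taking the $L_2$ norm over $(-\eta,\eta)$ gives (15).

*Case 2: $r<1/16$.* If $r>0$, then $m_r(P)=1$. If $r=0$, all the derivatives in (9) vanish on one side. After replacing $P(x)$ by $(-1)^kP(-x)$ and $u(x)$ by $u(-x)$ if necessary, we have $|P^{(j)}(0-)|\le r^{k-j-1/2}$ for $j<k$. Therefore

$$|P^{(j)}|\le Cr^{k-j-1/2}\ \text{ on }[-r,0),\qquad|P^{(j)}|\le C\ \text{ on }(0,1],\qquad j<k.\tag{16}$$

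For $0<y\le1/16$ we also have $|P^{(k-1)}(y)-(-1)^k|\le r^{1/2}+y^{1/2}\le1/2$. Thus $\Gamma\ge c$ on $(0,1/16]$ by Lemma 2(a). Taylor's formula gives a constant $C_2\ge1$ such that

$$|P(y)|\ge\frac{y^{k-1}}{2(k-1)!}-\sum_{j\le k-2}r^{k-1-j}y^j\ge cy^{k-1},\qquad C_2r<y\le1/16.\tag{17}$$

Take $C_0=2C_2$, $P_*=P$, $\eta_-=\eta r$ and $\eta_+=\eta$, where $\eta\le\min(c_1/2,1/16)$. By (16), $\sup|L|+\int|L'|$ is at most $C_\eta r^{-1/2}$ on the left and at most $C_\eta$ on the right. The left part is absent when $r=0$. Hence $\|L\|_2\le C_\eta$ and $|\int Lu|\le C_\eta(W_r(u)+W_1(u))$. Since $Q$ and $P$ have the same one-sided derivatives of order less than $k$ at 0, (10) holds. Note also that $W_r\le C_0^{1/2}W_{r'}$.

We bound $\varphi u$ on three ranges. In each of them $\varphi\ge c\varphi(x)$ on the interval $I$ which is used.

For $-\eta r<x\le\eta r$, use Lemma 3(i) with $d=(x+\eta r)/2$. Then $I\subset[-c_1r,c_1r]$ and $\varphi(x)/d\le C/(\eta r)$. By Lemma 2(b),

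$$\varphi(x)|u(x)|\le Cr^{-1/2}V+C\eta^{-1}r^{-1/2}W_r(u).$$

For $\eta r<x<\min(C_2r,\eta)$, use Lemma 3(i) with $d=\min(x,\eta-x)/2$. Then $I\subset(0,\min(\eta,r')]$, and

$$\varphi(x)|u(x)|\le CV+C\eta^{-1}r^{-1/2}W_{r'}(u).$$

For $C_2r<x<\eta$, use (17) and Lemma 3(ii) with $d=(\eta-x)/2$. Then

$$\varphi(x)|u(x)|\le CV+C\eta^{-1}W_1(u).$$

The three ranges have lengths at most $2\eta r$, $\min(C_2r,\eta)$ and $\eta$. Adding their $L_2$ norms gives (15). □

**4. Upper bounds.** The construction is given here in a form which covers both models. Fix $\delta,\sigma>0$ and measurable functions $A\le B$, which may take infinite values. Let

$$\mathscr G=\{f\text{ on }[-\delta,\delta]:\ A\le f^{(k)}\le B\text{ a.e.}\}.\tag{18}$$

Let $\mathscr F$ be a family of functions whose restrictions to $[-\delta,\delta]$ lie in $\mathscr G$ and which satisfy $f(0)\le a$, where $a\le\infty$. Suppose that we have estimators $Z(J)$ of the integrals $\int_Jf$. Write $W_\ell(Z-f)$ for (8) with $Z(J)-\int_Jf$ in place of $\int_Ju$, and assume that

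$$E_fW_\ell^2(Z-f)\le256\,\sigma^2,\qquad0<\ell\le\delta,\quad f\in\mathscr F.\tag{19}$$

For a sign $e=\pm$ and $P\in\mathscr P_0(\delta)$, define the one-sided bias at $f$ by

$$b_f^e(P)=\sup_{g\in\mathscr G}\int eP(g-f)^{(k)}=\sup_{g\in\mathscr G}\int\big(eP(g-f)^{(k)}\big)_+.$$

The suprema agree because $g^{(k)}$ may be replaced by $f^{(k)}$ wherever the integrand is negative. The functional $b_f^e$ is convex, and

$$b_f^e(\chi P)\le Cb_f^e(P)\quad\text{if }0\le\chi\le C,\qquad b_g^e(P)\le b_f^e(P)+\int|P(g-f)^{(k)}|.\tag{20}$$

Put

$$\rho_f^e(P)=b_f^e(P)+\sigma\|P^{(k)}\|_2,\qquad s^e(f)=\inf_{P\in\mathscr P_0(\delta)}\rho_f^e(P),$$

$$R(f)=\max\big\{s^-(f),\ \min(s^+(f),\,a-f(0))\big\}.\tag{21}$$

By (20), if $s^e$ is finite at one $f$, it is finite at all $f$.

THEOREM 1. *Suppose that* (19) *holds and that $s^+$ and $s^-$ are finite. Then there is an honest interval $\hat C$ such that, for all $f\in\mathscr F$,*

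$$E_f\mu(\hat C)\le C\alpha^{-1}R(f).$$

The interval consists of the values $g(0)$ of those $g$ which pass a multiscale test. This general scheme goes back to Hengartner and Stark (1995), Dümbgen (2003) and Davies, Kovac and Meise (2009). Here the critical values depend on the candidate $g$, and are smallest at three or fewer scales determined by $g$. The main step is to show that any two functions which fit the data have comparable scales.

PROOF. We carry out the same construction for two choices of a set of signs $\mathscr E$ and a function $s$:

- $\mathscr E=\{+,-\}$ and $s(g)=2\max(s^+(g),s^-(g))$;
- if $a<\infty$, also $\mathscr E=\{-\}$ and $s(g)=2\max(a-g(0),s^-(g))$.

Each will give an interval with coverage at least $1-\alpha/2$ and expected length at most $C\alpha^{-1}s(f)$. Their intersection proves the theorem.

*Construction and coverage.* Put $h(g)=\sigma^2/s(g)^2$. Since $\int K=1$ in (7), we have $s^e\ge\sigma(2\delta)^{-1/2}$, and so $h(g)\le\delta$. Any $P$ with $\rho_g^e(P)\le s(g)$ satisfies $\|P^{(k)}\|_2\le h(g)^{-1/2}$. For each $e\in\mathscr E$, choose such a kernel $P_g^e$ for which

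$$r^e(g):=r_{h(g)}(P_g^e)\ge\tfrac12\sup\{r_{h(g)}(P):\ P\in\mathscr P_0(\delta),\ \rho_g^e(P)\le s(g)\}.\tag{22}$$

Let $\Sigma(g)$ consist of $h(g)$ and those $r^e(g)$ which are positive. Define

$$\lambda_g(\ell)=1+\min_{x\in\Sigma(g)}|\log(\ell/x)|,\qquad T(g)=\sup_{0<\ell\le\delta}\frac{W_\ell(Z-g)}{\sigma\lambda_g(\ell)}.$$

Rounding $\ell$ up to one of the numbers $\ell_i=2^{-i}\delta$ and using (19), we find

$$E_gT(g)^2\le8\cdot256\sum_{i\ge0}\lambda_g(\ell_i)^{-2}\le C_*.$$

Here $C_*\ge1$ is an absolute constant, since $\Sigma(g)$ has at most three elements. Let $z=(2C_*/\alpha)^{1/2}$, and take the smallest closed interval containing $\{g(0):g\in\mathscr F,\ T(g)<z\}$. By Markov's inequality its coverage is at least $1-\alpha/2$.

The endpoints are measurable. Indeed, $T(g)<z$ is an open condition on $g\in L_2[-\delta,\delta]$ and the finite set $\log\Sigma(g)$. Hence it suffices to use a countable dense subset of the triples $(g,g(0),\log\Sigma(g))$.

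*Comparison of the main scales.* Let $f$ be the true function and let $T(g)<z$. Put $u=g-f$, $t=z+T(f)$,

$$\Lambda=\max\Big\{\max_{x\in\Sigma(f)}\lambda_g(x),\ \max_{x\in\Sigma(g)}\lambda_f(x)\Big\},\qquad\tau=t\Lambda\ge1.$$

We shall use only that $T(f)\le t$ and $T(g)\le t$, so the roles of $f$ and $g$ may be interchanged.

Apply Proposition 1 to $eu$ and the restriction of $P_f^e$ to $[-h,h]$, where $h=h(f)$. Call the resulting kernel $Q^e$. Since $W_\ell(u)\le\sigma t(\lambda_f(\ell)+\lambda_g(\ell))$, both terms $W$ in (11) are at most $C\sigma\tau$. Also $b_f^e(Q^e)\le Cs(f)$ and $\sigma h^{-1/2}=s(f)$. Thus

$$eu(0)+\tfrac12\int|Q^eu^{(k)}|\le C\tau s(f),\qquad e\in\mathscr E.$$

If $+\notin\mathscr E$, then $u(0)\le a-f(0)\le s(f)$. For either choice of $\mathscr E$ it follows that

$$|u(0)|\le C\tau s(f),\tag{23}$$

and hence that $\int|Q^eu^{(k)}|\le C\tau s(f)$. By (10) and (20), $\rho_g^e(Q^e)\le C\tau s(f)$. For the second choice of $\mathscr E$, (23) also gives $a-g(0)\le C\tau s(f)$. Therefore $s(g)\le C\tau s(f)$, and by symmetry $s(f)\le C\tau s(g)$. So, for a constant $C_3\ge1$,

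$$(C_3\tau^2)^{-1}\le h(g)/h(f)\le C_3\tau^2,\qquad\rho_g^e(Q^e)\le C_3\tau^2s(g).\tag{24}$$

*Comparison of the shorter scales.* Suppose that $r=r^e(f)>0$. Choose $P_0$ with $\rho_g^e(P_0)\le\frac34s(g)$, and put

$$P_\theta=(1-\theta)P_0+\theta Q^e,\qquad\theta_0=1/(4C_3\tau^2).$$

By convexity and (24), $\rho_g^e(P_\theta)\le s(g)$ for $0\le\theta\le\theta_0$.

By (9), $m_r$ is the minimum of two seminorms. For any two values $\theta<\theta'$ among $0,\theta_0/2,\theta_0$, we have

$$(\theta'-\theta)Q^e=(1-\theta)P_{\theta'}-(1-\theta')P_\theta.$$

Hence each seminorm of $P_\theta$ is less than $\theta_0m_r(Q^e)/4$ for at most one of the three values. For a remaining value $\theta$, (10) and (24) give

$$m_r(P_\theta)\ge c\tau^{-2}h(f)^{-1/2}\ge c\tau^{-3}h(g)^{-1/2}.$$

Let $\ell$ be a sufficiently small constant multiple of $\tau^{-6}r$. Then $\ell\le h(g)$ by (24), and

$$m_\ell(P_\theta)\ge(r/\ell)^{1/2}m_r(P_\theta)\ge h(g)^{-1/2}.$$

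By (22), $r^e(g)\ge c\tau^{-6}r^e(f)$. The same holds with $f$ and $g$ interchanged. So $r^e(f)$ and $r^e(g)$ are either both zero or within a factor $C\tau^6$ of each other.

*Length.* The two comparisons show that $\Lambda\le C+6\log(t\Lambda)$. Since $\Lambda$ is finite, this gives $\Lambda\le C(1+\log t)$. By (23), every $g$ with $T(g)<z$ satisfies $|g(0)-f(0)|\le Ct^2s(f)$. Finally, $E_ft^2\le C/\alpha$. □

To relate $R(f)$ to the modulus we use duality, as in Donoho (1994). We need the following case of the minimax theorem of Fan (1953). Let $\mathscr X$ be a weakly compact convex subset of $L_2$ and $\mathscr Y$ a convex set. If $\Phi$ is affine in each variable and weakly continuous on $\mathscr X$, then $\min_{\mathscr X}\sup_{\mathscr Y}\Phi=\sup_{\mathscr Y}\min_{\mathscr X}\Phi$.

THEOREM 2. *In the model* (5), *let $\mathscr F$ be any class* (18) *with $\delta=1$ and $k\ge1$. For each $n$ there is an honest interval $\hat C_n$ such that, for every $f\in\mathscr F$ and every honest $C_n$,*

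$$E_f\mu(\hat C_n)\le\frac C\alpha\,\omega_n(f)\le\frac{3C}{\alpha(1-\alpha)^3}\,E_f\mu(C_n).$$

PROOF. Take $Z(J)=\int_JdY$, $\sigma=n^{-1/2}$ and $a=\infty$. Doob's inequality gives (19). If $\omega_n$ is infinite everywhere, take $\hat C_n=\mathbb R$.

Otherwise consider any $f$ with $w=\omega_n(f)<\infty$. By convexity, $|u(0)|\le w+(w/\sigma)\|u\|_2$ for all $u\in\mathscr F-f$. For each sign $e$, the minimax theorem therefore gives a $K$ with $\|K\|_2\le w/\sigma$ and

$$e\Big(u(0)-\int Ku\Big)\le w\qquad\text{for all }u\in\mathscr F-f.$$

The set $\mathscr F-f$ contains all polynomials of degree less than $k$, so $K$ reproduces their values at 0. Thus $K$ corresponds to some $P\in\mathscr P_0(1)$, and $b_f^e(P)\le w$ by (7). Hence $s^e(f)\le2\omega_n(f)$. Apply Theorem 1 and Lemma 1. □

**5. Bounds for density estimation.** Now let $\mathscr F=\mathscr F(a,k,M)$. Multiplying the observations by $M^{1/(k+1)}$ reduces the problem to $M=1$, which we assume in the lemmas and proofs of this section. Put

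$$\gamma_n=n^{-1/2}\quad\text{if }k\ge2,\qquad\gamma_n=n^{-1/2}(1+\log n)^{1/2}\quad\text{if }k=1.$$

Suppose that $g\ge0$, $\int g\le2$ and $|g^{(k)}|\le1$. On any unit interval $g$ is within 1 of its Taylor polynomial of degree $k-1$, whose $L_1$ norm there is at most 3. Hence $\|g^{(j)}\|_\infty\le B_0$ for $0\le j\le k$, where $B_0$ depends only on $k$.

A local perturbation of $f$ need not have integral zero, and dividing by a mass less than 1 may violate the bound on the derivative. The next lemma restores the mass in another way.

LEMMA 4. *For each $\varepsilon>0$ there is a $\theta_\varepsilon>0$ with the following property. Let $0<\theta\le\theta_\varepsilon$, $g\ge0$, $|g^{(k)}|\le1$, $g(0)\ge\varepsilon/2$ and $|\int g-1|\le\theta$. Then there is a density $\tilde g$ with $|\tilde g^{(k)}|\le1$ and*

$$g(0)-C_\varepsilon\theta\le\tilde g(0)\le(1-\theta)g(0),$$

*such that $H(g,\tilde g)\le C_\varepsilon\theta$ if $k\ge2$, and $H(g,\tilde g)\le C_\varepsilon\theta\log^{1/2}(1/\theta)$ if $k=1$.*

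PROOF. It suffices to find $G\ge0$ with $G(0)=g(0)$, with $H(g,G)$ of the stated order, and with

$$\|G^{(k)}\|_\infty\le1+C_4\theta\le\int G\le1+C_\varepsilon\theta\tag{25}$$

for some $C_4\ge2$. We may then take $\tilde g=G/\int G$.

Let $k\ge2$. Given $N>0$, choose a smooth compactly supported $\xi$ with $\xi(x)=-Nx$ on $[-1,1]$ and $-N\le\xi'\le1$ everywhere. On replacing $\xi(x)$ by $t\xi(x/t)$ with $t$ large, we may assume that $|\xi^{(i)}|\le1$ for $2\le i\le k$. Put $q(x)=x+\theta\xi(x)$ and $G=g\circ q$, where $\theta N\le1/2$.

The chain rule gives $|G^{(k)}|\le1+C_4\theta$, with $C_4\ge2$ independent of $N$. The set $q([-1,1])$ contains $[-1/2,1/2]$, where $g$ has mass at least $c_\varepsilon$. A change of variables and the bound $1/q'\ge1-\theta\xi'$ give

$$(1-\theta)^2+\theta Nc_\varepsilon\le\int G\le\frac{1+\theta}{1-\theta N}.$$

The choice $N=(C_4+2)/c_\varepsilon$ yields (25). Since $g\ge0$ and $|g''|\le B_0$, we have $(g')^2\le2B_0g$. So $\sqrt g$ is Lipschitz, and $H(g,G)\le C\theta\|\xi\|_2\le C_\varepsilon\theta$.

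Let $k=1$. The first $y>0$ with $g(y)=g(0)/2$ is at most $8/\varepsilon$. Let $g_1(x)$ equal $g(0)$ for $x\le0$, $g(x)$ on $[0,y]$ and $(g(y)+y-x)_+$ for $x\ge y$. Then $g_1\le g$ on $[0,\infty)$. With $d=24\theta/\varepsilon$, put $G=g$ on $(-\infty,0]$ and

$$G(x)=\max\{g(x),\,g_1(x-d)\},\qquad x>0.$$

Then $|G'|\le1$. Integration over $[0,y+d]$ shows that $\int(G-g)\ge d(g(0)/2-d)\ge3\theta$ for small $\theta$. Moreover,

$$0\le G-g\le|g_1(\cdot-d)-g_1|,$$

and the same holds with each function replaced by its square root. The function $g_1$ is 1-Lipschitz, is at least $\varepsilon/4$ up to $y$, and then falls linearly to zero. Hence $\int(G-g)\le C_\varepsilon d$ and $H^2(g,G)\le C_\varepsilon d^2\log(1/d)$. □

For $v>0$ we apply Section 4 to $\mathscr F_v=\{f\in\mathscr F:f(0)\le v\}$. We take $Z$ to be the empirical measure, and

$$\delta=v/B_0,\qquad\sigma^2=v/n,\qquad A=-1,\qquad B=1.$$

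Symmetrization, followed by Doob's inequality for the random signs taken in the order of the observations, gives

$$E_f\sup_{J\subset[-\ell,\ell]}\Big|Z(J)-\int_Jf\Big|^2\le\frac{64}n\int_{-\ell}^\ell f.$$

Each $f\in\mathscr F_v$ is at most $2v$ on $[-\delta,\delta]$, so (19) holds. Here $b_f^e(P)=\int(|P|-ePf^{(k)})$, which is finite. Write $R_v(f)$ for the quantity (21).

LEMMA 5. *If $f\in\mathscr F$, $f(0)>\varepsilon$ and $f(0)\le v\le6f(0)$, then $R_v(f)\le C\omega_n(f)+C_\varepsilon\gamma_n$.*

PROOF. Put $s=16\omega_n(f)+N\gamma_n$ and $h=\sigma^2/s^2$, where $N>1$ is a large constant depending on $k$ and $\varepsilon$. Since $h\le6B_0/N^2$, we may assume that $h\le\delta$, that $2(2h)^k\le\varepsilon/4$ and that $f\ge\frac34f(0)$ on $[-h,h]$. It suffices to prove $s^e(f)\le Cs$ for $e=-$, and also for $e=+$ when $a-f(0)\ge s$. Let

$$\mathscr X=\{w\in L_2[-h,h]:|f^{(k)}+w|\le1\},\qquad\mathscr Y=\{P\in\mathscr P(h):\|P^{(k)}\|_2\le h^{-1/2}\}.$$

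If some $P\in\mathscr Y$ has $\max_{w\in\mathscr X}e\int Pw<s$, then the kernel $Q$ of (10) has $\rho_f^e(Q)\le Cs$, as required.

Suppose that there is no such $P$. By the minimax theorem there is a $w\in\mathscr X$ with $e\int Pw\ge s$ for all $P\in\mathscr Y$. Polynomials of degree less than $k$ can be added to $P$, so $w$ is orthogonal to them. Hence $w=\psi^{(k)}$ for a function $\psi$ on the line which is supported in $[-h,h]$, and (7) holds for $u=\psi$ and all $P\in\mathscr Y$. Minimizing over $P^{(k)}$ gives

$$e\psi(0)-h^{-1/2}\|\psi\|_2\ge s.$$

After multiplying $\psi$ by a factor in $(0,1]$, we have $e\psi(0)=s$ and $\|\psi\|_2\le h^{1/2}s=\sigma$. Also $|\psi|\le2(2h)^k\le\varepsilon/4$. Thus $g=f+\psi$ is nonnegative, $|g^{(k)}|\le1$, $\varepsilon/2\le g(0)\le a$, and

$$H^2(f,g)\le\int_{-h}^h\frac{\psi^2}f\le\frac8n,\qquad\Big|\int g-1\Big|\le(2h)^{1/2}\sigma\le\theta:=\frac{9B_0}{Nn\gamma_n}.$$

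If $N$ is large enough, then for every $n$ Lemma 4 gives a density $\tilde g\in\mathscr F$ with $H(g,\tilde g)\le n^{-1/2}$ and $|\tilde g(0)-g(0)|\le n^{-1/2}$. Hence $H^2(f,\tilde g)\le16/n$. By convexity of $H^2$, the density $f+(\tilde g-f)/16$ is admissible in (3). So $16\omega_n(f)\ge s-n^{-1/2}$, contrary to the choice of $s$. □

It remains to choose $v$ from the data, which leads to the main result.

THEOREM 3. *Let $k\ge1$, $n\ge1$ and $0<\alpha<1$. There is an interval $\hat C_n$, honest over $\mathscr F(a,k,M)$, such that for every $\varepsilon>0$ and every $f\in\mathscr F(a,k,M)$ with $f(0)>\varepsilon$,*

$$\tfrac13(1-\alpha)^3\omega_n(f)\le\inf_{C_n\text{ honest}}E_f\mu(C_n)\le E_f\mu(\hat C_n)\le D\,\omega_n(f)+D_1\gamma_n.\tag{26}$$

*If $k\ge2$, then also*

$$E_f\mu(\hat C_n)\le D_2\inf_{C_n\text{ honest}}E_f\mu(C_n).\tag{27}$$

*Here $D$ depends only on $k$ and $\alpha$, while $D_1$ and $D_2$ depend only on $k$, $\alpha$, $\varepsilon$ and $M$.*

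PROOF. Let $\hat f=Z([-d,d])/(2d)$, where $d=n^{-1/4}$. Its bias is at most $B_0n^{-1/4}$ and its variance is at most $B_0n^{-3/4}$. By Chebyshev's inequality there is a $\Delta_n=C_\alpha n^{-1/8}$ such that

$$P_f\big(|\hat f-f(0)|>\Delta_n\big)\le\tfrac12\alpha n^{-1/2},\qquad f\in\mathscr F.\tag{28}$$

Let $\hat v$ be the least integer power of 2 which is at least $\hat f+\Delta_n$. Let $\hat C(v)$ be the interval of Theorem 1 for $\mathscr F_v$, with $\alpha/6$ in place of $\alpha$. Put

$$\hat C_n=\hat C(\hat v)\cap[0,B_0].$$

Outside the event in (28), $\hat v$ lies in $[m,6m]$, where $m=\max(f(0),\Delta_n)$. This range contains at most three powers of 2, and $f\in\mathscr F_v$ for each of them. Hence the probability of noncoverage is at most $\alpha/2+3\alpha/6=\alpha$. Likewise,

$$E_f\mu(\hat C_n)\le C\alpha^{-1}\sup_{m\le v\le6m}R_v(f)+B_0n^{-1/2}.\tag{29}$$

If $\Delta_n\le\varepsilon$, then $m=f(0)$, and Lemma 5 gives the last inequality in (26). Otherwise $n\le C_{\alpha,\varepsilon}$, and that inequality follows from $\mu(\hat C_n)\le B_0$. The first inequality is Lemma 1.

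For $k\ge2$, apply Lemma 4 with $g=f$ and with $\theta$ a small multiple of $n^{-1/2}$. This shows that $\omega_n(f)\ge c_\varepsilon n^{-1/2}$, so (27) follows from (26). □

The same lemmas give an explicit local form of (2). For $h>0$, let $\beta_f(h)$ be the largest $\beta$ such that $M-|f^{(k)}|\ge\beta$ on at least half of $[-h,0]$ and on at least half of $[0,h]$.

THEOREM 4. *If $C_n$ is honest over $\mathscr F(a,k,M)$, then for all $n$ and all $f$ in this class with $f(0)>\varepsilon$,*

$$E_f\mu(C_n)\ge c(1-\alpha)^3\sup_{h>0}\min\Big\{\beta_f(h)h^k,\ \Big(\frac{f(0)}{nh}\Big)^{1/2}\Big\}-C_{\varepsilon,M}\gamma_n.\tag{30}$$

PROOF. Take $v=f(0)$. By Lemmas 1 and 5, it suffices to show that $\rho_f^-(P)$ is at least a constant times the minimum in (30), for every $P\in\mathscr P_0(\delta)$ and $h>0$. This is clear if $\|P^{(k)}\|_2\ge h^{-1/2}/4$.

Otherwise, since one of $|P^{(k-1)}(0\pm)|$ is at least $1/2$, the function $P^{(k-1)}$ has constant sign and modulus at least $1/4$ on one half of $[-h,h]$. A subset of this half of measure greater than $h/4$ contains $k$ points at mutual distances at least $h/(8k)$. The divided difference of $P$ at these points has modulus at least $1/(4(k-1)!)$, so $|P|\ge ch^{k-1}$ at one of them. It follows that $|P|\ge ch^{k-1}$ on at least three quarters of this half. Therefore

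$$b_f^-(P)\ge\int|P|\,(1-|f^{(k)}|)\ge c\beta_f(h)h^k.\qquad\square$$

REMARK 1. We always have $\beta_f(h)\ge M-\|f^{(k)}\|_\infty$. Substituting this in (30) and optimizing over $h$ gives (2), apart from the remainder. The bound (30) also gives the rate $n^{-k/(2k+1)}$ whenever $|f^{(k)}|$ stays away from $M$ in some neighborhood of the origin, whatever its values elsewhere.

REMARK 2. Suppose that $f(0)>0$ and that $M-f^{(k)}(x)\asymp|x|^\nu$ near 0, where $\nu>0$. The right side of (2) is then zero, whereas (30) is of order

$$n^{-(k+\nu)/(2k+2\nu+1)}.$$

The interval $\hat C_n$ attains this rate without knowledge of $\nu$. To see this, let $U(y)=y^{k-1}1\{y>0\}$. The functions $(-1)^kU/(k-1)!$ and $(-1)^k(U-1)/(k-1)!$ belong to $\mathscr P(1)$ and have opposite constant signs. Cutting them off and rescaling gives, for each $e$, a kernel $P\in\mathscr P_0(h)$ with $eP\ge0$ and $\rho_f^e(P)=O(h^{k+\nu}+(nh)^{-1/2})$. Now use (29). If $f^{(k)}=M$ near 0, a fixed $h$ gives expected length $O(n^{-1/2})$.

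REMARK 3. Theorem 2 extends to any convex class in which (18) is dense for the distance $\|f-g\|_2+|f(0)-g(0)|$. Widen $\hat C_n$ by $n^{-1/2}$ on each side, which costs only a constant factor because $\omega_n\ge(2n)^{-1/2}$. If $f_i\to f$, then $P_{f_i}\to P_f$ in total variation and $\limsup\omega_n(f_i)\le2\omega_n(f)$. So both coverage and the bound on length pass to the limit. With $A=0$ and $B=\infty$ this contains, apart from the values of the constants, the white noise results of Cai, Low and Xia (2013). It also gives their analogue for convexity of every higher order.

REMARK 4. We have not tried to make the constants sharp, and we give no algorithm for computing $\hat C_n$. For densities with $k=1$, (26) gives optimality up to a constant only where $\omega_n(f)$ is at least of order $(\log n/n)^{1/2}$. Coverage holds on all of $\mathscr F(a,k,M)$, but the condition $f(0)>\varepsilon$, which also appears in (2), is used in bounding the length. We do not know whether (27) holds with a constant independent of $\varepsilon$.
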